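# The convex sets on which strict feasibility characterizes nonempty bounded solution sets of pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider pseudomonotone equilibrium problems on a closed convex set $K$ in a real Banach space, for bifunctions that vanish on the diagonal and satisfy mild convexity, closedness and upper sign conditions. Every such problem with a nonempty bounded solution set is strictly feasible if and only if the asymptotic cone of $K$ is line-free and weakly locally compact. Every strictly feasible problem has a nonempty bounded solution set if and only if $K$ is affine or weakly locally compact. Hence the two properties are always equivalent exactly when $K$ is line-free and weakly locally compact. Neither reflexivity nor stable pseudomonotonicity is needed, and every excluded set carries a monotone counterexample. On line-free weakly locally compact sets we also obtain a primal–dual version for quasimonotone bifunctions.

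*Keywords:* Equilibrium problem, strict feasibility, pseudomonotone bifunction, weak local compactness, basic sequence.

*2020 MSC:* 49J40, 90C33, 46B15.

## 1. Introduction

Throughout, $X$ is a real Banach space, $K\subset X$ is nonempty, closed and convex, and $f:K\times K\to\mathbb R\cup\{+\infty\}$. The equilibrium problem [5] asks for $\bar x\in K$ with
$$f(\bar x,y)\ge0,\quad\forall y\in K,\tag{1.1}$$
and the dual problem asks for $\bar x\in K$ with
$$f(y,\bar x)\le0,\quad\forall y\in K.\tag{1.2}$$
We write $S^P$ and $S^D$ for their solution sets and $K_\infty$ for the asymptotic cone of $K$. Following Hu and Fang [16], the problem is *strictly feasible* if
$$\mathcal F_K^+:=\{x\in K: f(x,x+d)>0,\ \forall d\in K_\infty\setminus\{0\}\}\ne\emptyset .$$

For continuous pseudomonotone complementarity problems in finite dimensions, the link between strict feasibility and nonempty bounded solution sets is classical; see Karamardian [17] and [9, Section 2.4]. Related recession criteria are due to Crouzeix [7] and Flores-Bazán [12]; see [10] for a recent infinite-dimensional one. In reflexive spaces, strict feasibility was studied for complementarity problems and variational inequalities in [13, 14]. Hu and Fang proved the equivalence for monotone equilibrium problems [16], and a sufficiency result for pseudomonotone vector problems [15].

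Our starting point is the theorem of Wangkeeree and Preechasilp [20, Theorem 3.2]. It assumes that $X$ is reflexive, that the dual cone $K^*$ has nonempty interior, and that $f$ is stably pseudomonotone with respect to $K^*$. It also assumes that $f(x,x)\ge0$, that $f(x,\cdot)$ is convex and lower semicontinuous, and that
$$\lim_{t\downarrow0}\frac{f(x+t(y-x),x)}{t}=-f(x,y),\quad\forall x,y\in K.\tag{1.3}$$
The conclusion is that $S^P=S^D$ is nonempty and bounded if and only if $\mathcal F_K^+\neq\emptyset$.

In this paper we determine, in every Banach space, exactly which sets $K$ support each of the two implications (Theorem 3.7). We work with pseudomonotone bifunctions satisfying the weaker conditions $(h_1)$–$(h_4)$ of Section 3. The two answers differ. Necessity of strict feasibility depends only on $K_\infty$, which must be line-free and weakly locally compact; no compactness is required of $K$ itself. Sufficiency holds exactly when $K$ is affine or weakly locally compact.

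The positive half of the sufficiency statement is a standard coercivity argument. The main contributions are the necessity theorem under a condition on $K_\infty$ alone, and the two converses, which produce a counterexample on every remaining set.

## 2. Preliminaries

For a nonempty closed convex set $M\subset X$ and any $x\in M$, put
$$M_\infty:=\{d\in X:x+td\in M,\ \forall t>0\}.$$
This closed convex cone does not depend on $x$. The set $M$ is *line-free* if it contains no line, that is, if $M_\infty\cap(-M_\infty)=\{0\}$. It is *weakly locally compact* if it is locally compact in the relative weak topology. This property passes to closed convex subsets.

The dual cone $M^*$ consists of the functionals in $X^*$ that are nonnegative on $M$, and $\operatorname{barr}M$ consists of those bounded above on $M$. In a reflexive space, the sets with $\operatorname{int}(\operatorname{barr}M)\neq\emptyset$ are the *well-positioned* sets of [1]; a wider class is studied in [19].

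The first lemma collects classical facts (compare [18, §25]). We prove them in the form needed below.

**Lemma 2.1.** *Let $M$ be closed and convex, and suppose that some point of $M$ has a compact neighborhood in the relative weak topology. Then:*

(i) *$M$ is weakly locally compact, and its bounded closed convex subsets are weakly compact;*

(ii) *if $M_\infty=\{0\}$, then $M$ is weakly compact;*

(iii) *if $M$ is line-free, there is $\xi\in X^*$, positive on $M_\infty\setminus\{0\}$, such that $\{x\in M:\xi(x)\le r\}$ is weakly compact for every $r$.*

*Proof.* We may assume that the point is $0$. There is a continuous linear map $T:X\to\mathbb R^m$ such that $M_1$ is weakly compact, where $M_r:=\{x\in M:|Tx|\le r\}$. For $r\ge1$, convexity gives $M_r\subset rM_1$, so $M_r$ is weakly compact. This proves (i).

The weakly closed sets $\Sigma_r:=\{x:|Tx|=1,\ rx\in M\}\subset M_1$, $r\geq 1$, decrease to $\Sigma:=\{d\in M_\infty:|Td|=1\}$. If $M_\infty=\{0\}$, some $\Sigma_r$ is empty. Then $M=M_r$, which proves (ii).

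In (iii) we may therefore assume $M_\infty\ne\{0\}$. Since $M_1$ is bounded, $T$ does not vanish on $M_\infty\setminus\{0\}$. Since $M$ is line-free, $\operatorname{conv}\Sigma\subset M_\infty\setminus\{0\}$. Thus the compact convex set $\operatorname{conv}T(\Sigma)$ misses $0$. Choose a linear form $\ell$ positive on it and put $\xi=\ell\circ T$. Each nonempty sublevel set of $\xi$ in $M$ has asymptotic cone $\{0\}$, and (ii) applies. □

In particular, if $K_\infty\ne\{0\}$ is line-free and weakly locally compact, there are $\xi\in X^*$ and $\beta>0$ such that
$$B:=\{d\in K_\infty:\xi(d)=1\}\text{ is weakly compact},\qquad \|d\|\le\beta\,\xi(d),\quad\forall d\in K_\infty.\tag{2.1}$$

**Lemma 2.2.** *If $X$ is reflexive, then $K$ is line-free and weakly locally compact if and only if $\operatorname{int}(\operatorname{barr}K)\ne\emptyset$.*

*Proof.* Assume $0\in K$. Given $\xi$ as in Lemma 2.1(iii), there is $c>0$ with $\|x\|\le c\max\{1,\xi(x)\}$ on $K$. Hence $\eta-\xi\in\operatorname{barr}K$ whenever $\|\eta\|\le1/c$.

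Conversely, let $-\xi\in\operatorname{int}(\operatorname{barr}K)$. Every functional of small norm is bounded above on each set $\{x\in K:\xi(x)\le r\}$. These sets are therefore bounded, hence weakly compact. So $K$ is weakly locally compact and contains no line. □

A *basic sequence* $(z_n)$ is a Schauder basis of its closed linear span. If $\inf_n\|z_n\|>0$, its coordinate functionals are uniformly bounded. We denote by $z_n^*$ norm-preserving extensions of them to $X$. We use the following theorem of Kadec and Pełczyński.

**Lemma 2.3** ([2, Theorem 1.5.6])**.** *If a subset of the unit sphere of $X$ contains no basic sequence, then its weak closure is weakly compact and does not contain $0$.*

**Lemma 2.4.** *Let $M$ be closed, convex and not weakly locally compact. Then $M$ contains a basic sequence $(z_n)$. If $0,x_0\in M$ and $\xi\in X^*$ satisfies $\xi(x_0)=3$, the sequence can be chosen with $\xi(z_n)=1$ for all $n$.*

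*Proof.* Suppose that $M$ contains no basic sequence. By Lemma 2.3, the weak closure $W$ of $\{x/\|x\|:x\in M\setminus\{0\}\}$ is weakly compact and misses $0$. Choose a continuous linear $T:X\to\mathbb R^m$ with $|Tw|\ge1$ on $W$. Then $\|x\|\le|Tx|$ on $M$, so $\{x\in M:|Tx|\le r\}$ is a weakly closed subset of the weakly compact set $[0,r]W$. This makes $M$ weakly locally compact, a contradiction.

The set $A=\{x\in M:1\le\xi(x)\le2\}$ is a weak neighborhood of $x_0/2$ in $M$. By Lemma 2.1(i), it is not weakly locally compact. So it contains a basic sequence $(a_n)$, and we take $z_n=a_n/\xi(a_n)\in M$. □

The bifunction $f$ is called

- *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in K$;
- *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;
- *quasimonotone* if $f(x,y)>0$ implies $f(y,x)\le0$.

Each property implies the next. It is *stably pseudomonotone* with respect to $K^*$ if $f(x,y)-\xi(y-x)$ is pseudomonotone for every $\xi\in K^*$. This lies between monotonicity and pseudomonotonicity. The bifunction $e^{-x}(y-x)$ on $[0,\infty)$ is pseudomonotone but not stably so, as $\xi=1/2$ shows.

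**Example 2.5.** For a continuous convex function $\varphi:X\to\mathbb R$, let
$$f_\varphi(x,y):=\varphi'(x;y-x),$$
where $\varphi'$ is the one-sided directional derivative. Then $f_\varphi$ is monotone, vanishes on the diagonal, is convex and continuous in $y$, and satisfies (1.3). So it meets all the assumptions that [20] places on the bifunction. Moreover $S^P=\operatorname{argmin}_K\varphi$.

*Proof.* Monotonicity follows from $f_\varphi(x,y)\le\varphi(y)-\varphi(x)$. For (1.3), put $h(t)=\varphi(x+t(y-x))$. The quotient in (1.3) equals $-h'_-(t)$, which tends to $-h'_+(0)$ as $t\downarrow0$. The other assertions are standard properties of directional derivatives. □

Finally, we recall Fan's KKM lemma for the weak topology.

**Lemma 2.6** ([11])**.** *Let $M\subset X$ be nonempty, and let $G(y)$, $y\in M$, be weakly closed sets, one of them weakly compact. If $\operatorname{conv}A\subset\bigcup_{y\in A}G(y)$ for every finite $A\subset M$, then $\bigcap_{y\in M}G(y)\ne\emptyset$.*

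## 3. Main results

We call $f$ *admissible* if the following hold for all $x,y,z\in K$.

$(h_1)$ $f(x,x)=0$.

$(h_2)$ The set $L(x):=\{u\in K:f(x,u)\le0\}$ is closed and convex.

$(h_3)$ If $f(x,y)<0$ and $f(x,z)\le0$, then $f(x,ty+(1-t)z)<0$ for $t\in(0,1)$.

$(h_4)$ If $f(x+t(y-x),x)\le0$ for all $t\in(0,1)$, then $f(x,y)\ge0$.

Conditions of this kind come from [4, 6], and $(h_4)$ is the upper sign property. Conditions $(h_2)$ and $(h_3)$ hold if $f(x,\cdot)$ is lower semicontinuous and is either convex, or real-valued and semistrictly quasiconvex.

Condition $(h_4)$ follows from (1.3). Given $(h_1)$ and $(h_3)$, it also follows from upper semicontinuity of $f(\cdot,y)$ on segments, because its premise then forces $f(x+t(y-x),y)\ge0$. Pseudomonotonicity turns $f(x,x)\geq0$ into $(h_1)$, so all bifunctions considered in [20] are admissible.

For admissible $f$, condition $(h_4)$ gives
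$$S^D=\bigcap_{y\in K}L(y)\subset S^P,\quad\text{with equality if $f$ is pseudomonotone.}\tag{3.1}$$

The next lemma is essentially known. Its proof uses the dichotomy of Aussel and Hadjisavvas [3]; see also [6].

**Lemma 3.1.** *Let $f$ be admissible and quasimonotone. Let $M\subset K$ be closed and convex, with $M\cap L(x_0)$ weakly compact for some $x_0\in M$. Then there is $z\in M$ with $f(z,y)\ge0$ for all $y\in M$.*

*Proof.* We first find $z\in M$ and an open set $U\ni z$ such that $f(u,z)\le0$ for all $u\in U\cap M$. If the sets $G(y)=M\cap L(y)$ satisfy the covering condition of Lemma 2.6, that lemma gives $z$ with $U=X$.

Otherwise there are $y_1,\dots,y_n\in M$ and $z\in\operatorname{conv}\{y_1,\dots,y_n\}$ such that $z\in U:=X\setminus\bigcup_iL(y_i)$. For $u\in U\cap M$ we have $f(y_i,u)>0$, so $y_i\in L(u)$ for every $i$. By $(h_2)$, $z\in L(u)$, as required.

Given $y\in M$, choose $s\in(0,1)$ so that the segment from $z$ to $y_s=z+s(y-z)$ lies in $U$. By $(h_4)$, $f(z,y_s)\ge0$. By $(h_1)$ and $(h_3)$, this excludes $f(z,y)<0$. □

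Truncation by a linear functional is a classical device in complementarity theory [8]. Here we solve the problem on a hyperplane section of a small subset of $K$. The bifunction is never perturbed, so stable pseudomonotonicity plays no role.

**Lemma 3.2.** *Let $f$ be admissible and quasimonotone, and let $K_\infty\neq\{0\}$ satisfy (2.1). Let $Q\subset K$ be nonempty, convex and weakly compact, and let $\tau>\max_Q\xi$. Then*
$$H:=\{u\in Q+K_\infty:\xi(u)=\tau\}$$
*contains a point $x$ with the following property: if $f(x,q)<0$ for some $q\in Q$, then $x\in\mathcal F_K^+$.*

*Proof.* The convex set $H\subset K$ is the image of $Q\times B$ under the weakly continuous map $(q,b)\mapsto q+(\tau-\xi(q))b$. It is therefore weakly compact, and Lemma 3.1 gives $x\in H$ with $f(x,\cdot)\ge0$ on $H$.

Suppose $f(x,q)<0$ with $q\in Q$, and let $d\in K_\infty\setminus\{0\}$. Both $q$ and $x+d$ lie in $Q+K_\infty$, and $\xi(q)<\tau<\xi(x+d)$. Hence the open segment between them contains a point $w\in H$. If $f(x,x+d)\le0$, then $(h_3)$ gives $f(x,w)<0$, which is impossible. □

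**Theorem 3.3.** *Let $K_\infty$ be line-free and weakly locally compact, and let $f$ be admissible.*

(i) *If $f$ is pseudomonotone, then $\mathcal F_K^+\ne\emptyset$ if and only if $\bigcap_{y\in K}L(y)_\infty=\{0\}$. When $S^P\ne\emptyset$, this holds if and only if $S^P$ contains no half-line.*

(ii) *If $f$ is pseudomonotone, every $\bar x$ with $S^P\cap(\bar x+K_\infty)=\{\bar x\}$ lies in the norm closure of $\mathcal F_K^+$. Such a point exists whenever $S^P$ is nonempty and contains no half-line.*

(iii) *Let $f$ be quasimonotone, and let the bounded closed convex subsets of $K$ be weakly compact (as they are when $X$ is reflexive). If $S^D\ne\emptyset$ and $S^P$ is bounded, then $\mathcal F_K^+\ne\emptyset$.*

*Proof.* If $K_\infty=\{0\}$, then $\mathcal F_K^+=K$ and all assertions are immediate. Otherwise fix $\xi,B,\beta$ as in (2.1).

(i) If $x_0\in\mathcal F_K^+$, then $L(x_0)\cap(x_0+K_\infty)=\{x_0\}$, so $L(x_0)_\infty=\{0\}$.

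Conversely, suppose that the intersection is $\{0\}$. By weak compactness of $B$, there are $y_1,\dots,y_n\in K$ with $\bigcap_iL(y_i)_\infty=\{0\}$. Put $Q=\operatorname{conv}\{y_1,\dots,y_n\}$. The set $Q+K_\infty$ is closed and convex. It is weakly locally compact, because each sublevel set of $\xi$ in it lies in some $Q+[0,s]B$. By Lemma 2.1(ii), the possibly empty set
$$E=(Q+K_\infty)\cap\bigcap_iL(y_i)$$
is weakly compact.

Choose $\tau>\max_{Q\cup E}\xi$ and take $x$ from Lemma 3.2. Since $x\notin E$, we have $f(y_i,x)>0$ for some $i$. Pseudomonotonicity gives $f(x,y_i)<0$, so $x\in\mathcal F_K^+$. The last assertion follows from (3.1), which gives $(S^P)_\infty=\bigcap_yL(y)_\infty$ when $S^P\ne\emptyset$.

(ii) Translate so that $\bar x=0$, and fix $\tau>0$. The weakly compact set $\tau B$ misses $S^P=\bigcap_yL(y)$. It therefore misses a finite intersection $D=\bigcap_{i=1}^nL(y_i)$. Since $D$ is closed and convex, $r:=\operatorname{dist}(\tau B,D)>0$.

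Let $Q=\delta\operatorname{conv}\{0,y_1,\dots,y_n\}$, where $\delta\in(0,1)$ is so small that
$$\xi(q)<\tau\quad\text{and}\quad\|q\|+\beta|\xi(q)|<\min\{r,\tau\},\qquad\forall q\in Q.$$
The point $x=q+(\tau-\xi(q))b$ given by Lemma 3.2 satisfies $\|x-\tau b\|<\min\{r,\tau\}$. Hence $x\notin D$, and as before $f(x,y_i)<0$ for some $i$. Also $f(x,0)\le0$, because $0\in S^D$. By $(h_3)$, $f(x,\delta y_i)<0$, so $x\in\mathcal F_K^+$. Since $\|x\|\le(\beta+1)\tau$ and $\tau$ is arbitrary, the first assertion follows.

For the second, take $x_1\in S^P$. The set $S^P\cap(x_1+K_\infty)$ is weakly compact by Lemma 2.1(ii). Any maximizer of $\xi$ on it has the required property.

(iii) Take $\bar x\in S^D$, put $Q=\{y\in K:\|y-\bar x\|\le1\}$, and choose $\tau>\sup_{Q\cup S^P}\xi$. The point $x$ of Lemma 3.2 is not in $S^P$, so $f(x,y)<0$ for some $y\in K$. As $f(x,\bar x)\le0$, condition $(h_3)$ gives $f(x,\bar x+t(y-\bar x))<0$ for $t\in(0,1)$. For small $t$ the second argument lies in $Q$. Thus $x\in\mathcal F_K^+$. □

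**Lemma 3.4.** *Let $K$ be affine or weakly locally compact, and let $f$ be admissible and quasimonotone. If $\mathcal F_K^+\ne\emptyset$, then $S^P\ne\emptyset$ and $S^D$ is weakly compact (possibly empty).*

*Proof.* Let $x_0\in\mathcal F_K^+$, so that $L(x_0)\cap(x_0+K_\infty)=\{x_0\}$. If $K$ is affine, then $L(x_0)=\{x_0\}$. Otherwise $L(x_0)$ is weakly locally compact with asymptotic cone $\{0\}$, and Lemma 2.1(ii) applies. In both cases $L(x_0)$ is weakly compact. Now use (3.1) and Lemma 3.1 with $M=K$. □

The next two lemmas show that the assumptions on $K$ cannot be weakened.

**Lemma 3.5.** *Suppose that $K_\infty$ contains a line or is not weakly locally compact. For every $\bar x\in K$ there is a continuous convex $\varphi:X\to\mathbb R$ such that $f_\varphi$ has $S^P=\{\bar x\}$ and $\mathcal F_K^+=\emptyset$.*

*Proof.* Translate so that $\bar x=0$. Suppose first that $\pm e\in K_\infty$ with $e\ne0$. Take $g\in X^*$ with $g(e)=1$, and put $Y=\mathbb Re$ and
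$$\varphi(x)=\tfrac12g(x)^2+\operatorname{dist}(x,Y).$$
This nonnegative function vanishes only at $0$. The numbers $\varphi'(x;\pm e)=\pm g(x)$ cannot both be positive, so $\mathcal F_K^+=\emptyset$.

In the other case, Lemma 2.4 gives a basic sequence $(e_n)$ in the cone $K_\infty$, which we normalize. Let $Y$ be its closed span, and put
$$g_n=2^{-n}e_n^*-2^{-n-1}e_{n+1}^*\quad(n\ge1),\qquad \varphi(x)=\tfrac12\sum_{n\ge1}g_n(x)^2+\operatorname{dist}(x,Y).$$
Since $\sum_n\|g_n\|^2<\infty$, the function $\varphi$ is continuous and convex. If $\varphi(x)=0$, then $x\in Y$ and $e_{n+1}^*(x)=2e_n^*(x)$ for all $n$. The coordinates of $x$ are bounded, so they all vanish and $x=0$. Thus $S^P=\{0\}$.

The distance to $Y$ is constant in each direction $e_k$. Hence, with $g_0=0$,
$$f_\varphi(x,x+e_k)=2^{-k}\bigl(g_k(x)-g_{k-1}(x)\bigr),\quad k\ge1.$$
A point $x\in\mathcal F_K^+$ would satisfy $0<g_1(x)<g_2(x)<\cdots$. This contradicts $g_n(x)\to0$. □

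**Lemma 3.6.** *Suppose that $K$ is neither affine nor weakly locally compact. There is a continuous convex $\varphi:X\to\mathbb R$ such that $f_\varphi$ has $\mathcal F_K^+\ne\emptyset$ and $S^P=\emptyset$. If $X$ is reflexive, there is also one with $\mathcal F_K^+\ne\emptyset$ and $S^P$ unbounded.*

*Proof.* Some line through two points of $K$ contains a point $v\notin K$. Choose $\xi\in X^*$ with $\xi(v)<\inf_K\xi$. Then $\xi$ is nonconstant on $K$ and nonnegative on $K_\infty$. After translating $K$ and multiplying $\xi$ by a positive number, we have $0\in K$ and $\xi(x_0)=3$ for some $x_0\in K$.

Lemma 2.4 gives a basic sequence $(z_n)\subset K$ with $\xi(z_n)=1$. In particular $\inf_n\|z_n\|>0$. If $Y$ is its closed span, then
$$N(x):=\operatorname{dist}(x,Y)+\sum_{n\ge1}2^{-n}|z_n^*(x)|$$
is a continuous norm on $X$ with $N(z_n)=2^{-n}$. Define
$$p(x)=\xi(x)+\frac{N(x)}{1+N(x_0)},\qquad\psi(x)=N(x)+|\xi(x)-1|.$$
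The function $p$ is sublinear, positive on $K_\infty\setminus\{0\}$, and satisfies $p(z_n-x_0)\le-2+1=-1$. The function $\psi$ is convex, positive on $X$, and satisfies $\psi(z_n)=2^{-n}$. Put
$$\varphi(x)=\max\Bigl\{1+p(x-x_0),\ \frac{\psi(x)}{2\psi(x_0)}\Bigr\}.$$

Near $x_0$ the first term is the larger one. Hence $\varphi'(x_0;d)=p(d)$, and $x_0\in\mathcal F_K^+$. On the other hand, $\varphi>0$ everywhere and $\varphi(z_n)\to0$. So $\varphi$ has no minimizer on $K$.

Now let $X$ be reflexive. If $(z_n)$ were bounded, it would have a weak cluster point $z\in Y$. All coordinates of $z$ would vanish while $\xi(z)=1$, which is impossible. So $(z_n)$ is unbounded. For the function $\max\{1+p(x-x_0),0\}$, the point $x_0$ is again strictly feasible and every $z_n$ is a minimizer. □

We can now prove the main theorem. Let $\mathcal P(K)$ denote the class of admissible pseudomonotone bifunctions on $K$.

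**Theorem 3.7.** *Let $K$ be a nonempty closed convex subset of a real Banach space. For $f\in\mathcal P(K)$, consider the statements*

(i) *$S^P$ is nonempty and bounded;*

(ii) *$S^D$ is nonempty and bounded;*

(iii) *$\mathcal F_K^+\ne\emptyset$.*

*Statements* (i) *and* (ii) *are always equivalent. Moreover:*

(a) (i) $\Rightarrow$ (iii) *holds for every $f\in\mathcal P(K)$ if and only if $K_\infty$ is line-free and weakly locally compact.*

(b) (iii) $\Rightarrow$ (i) *holds for every $f\in\mathcal P(K)$ if and only if $K$ is affine or weakly locally compact. In that case* (iii) *implies that $S^P$ is weakly compact.*

(c) *The three statements are equivalent for every $f\in\mathcal P(K)$ if and only if $K$ is line-free and weakly locally compact. In a reflexive space this means that $K$ is well-positioned.*

*Assertions* (a)–(c) *remain true for any subclass of $\mathcal P(K)$ that contains the monotone bifunctions $f_\varphi$ of Example 2.5.*

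*Proof.* The equivalence of (i) and (ii) is (3.1). Assertion (a) follows from Theorem 3.3(i) and Lemma 3.5. Assertion (b) follows from (3.1) and Lemmas 3.4 and 3.6.

For (c), let $K$ be line-free and weakly locally compact. A translate of $K_\infty$ is a closed convex subset of $K$, so the conditions in (a) and (b) both hold. Conversely, suppose that both hold. By the first, $K$ is line-free. An affine line-free set is a single point, so by the second $K$ is weakly locally compact. The reflexive case is Lemma 2.2.

The final assertion holds because all the counterexamples used have the form $f_\varphi$. □

**Corollary 3.8.** *Let $K$ be line-free and weakly locally compact, and let $f$ be admissible and quasimonotone. Then*
$$S^D\ne\emptyset\text{ and }S^P\text{ bounded}\ \Longrightarrow\ \mathcal F_K^+\ne\emptyset\ \Longrightarrow\ S^P\ne\emptyset\text{ and }S^D\text{ bounded}.$$

*Proof.* Combine Lemma 2.1(i), Theorem 3.3(iii) and Lemma 3.4. □

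In separable spaces and in Hilbert spaces, affine variational inequalities already detect the condition in (c).

**Corollary 3.9.** *Let $X$ be a separable Banach space or a Hilbert space. Suppose that* (i) $\Leftrightarrow$ (iii) *holds for every*
$$f(x,y)=\langle Ax+b,\,y-x\rangle,$$
*where $b\in X^*$ and $A:X\to X^*$ is bounded, linear, symmetric and positive semidefinite. Then $K$ is line-free and weakly locally compact, so the equivalence holds throughout $\mathcal P(K)$.*

*Proof.* These bifunctions are the $f_\varphi$ with $\varphi$ a continuous convex polynomial of degree at most two. Every closed subspace $Y$ is the zero set of a continuous nonnegative quadratic form $q_Y$ that is invariant under translations by $Y$. In a Hilbert space take $\operatorname{dist}(\cdot,Y)^2$. In a separable space take $\sum_n2^{-n}\eta_n(\cdot)^2$, where $(\eta_n)\subset Y^\perp$ is bounded and separates the points of $X/Y$.

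The proof of Lemma 3.5 works with $q_Y$ in place of $\operatorname{dist}(\cdot,Y)$. Hence $K_\infty$ is line-free and weakly locally compact, and $K$ is line-free.

Suppose that $K$ is not weakly locally compact. There are $\beta>0$ and a functional $\xi$, nonconstant on $K$, with $\|d\|\le\beta\xi(d)$ on $K_\infty$. This follows from (2.1), and is trivial if $K_\infty=\{0\}$. After translating and rescaling, assume $0,x_0\in K$ and $\xi(x_0)=3$. Take $(z_n)\subset K$ with $\xi(z_n)=1$ from Lemma 2.4, let $Y$ be its closed span, and for $\varepsilon>0$ put
$$q(x)=q_Y(x)+\sum_n2^{-n}z_n^*(x)^2,\qquad\varphi(x)=\tfrac12(\xi(x)-1)^2+\varepsilon q(x).$$
Then $\varphi>0$ and $\varphi(z_n)\to0$, so $S^P=\emptyset$. For small $\varepsilon$, however,
$$\varphi'(x_0;d)\ge\bigl(2/\beta-\varepsilon\|q'(x_0)\|\bigr)\|d\|>0,\quad\forall d\in K_\infty\setminus\{0\}.$$
Thus $x_0\in\mathcal F_K^+$, a contradiction. □

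**Example 3.10.** All four combinations of the conditions in Theorem 3.7(a) and (b) occur.

1. Both hold for $K=\{u\in L^1[0,1]:0\le u\le2\int_0^1u\ \text{a.e.}\}$. The sublevel sets of the integral in $K$ lie in order intervals, so they are weakly compact. The space is not reflexive.
2. Only (a) holds for $K=D\times\mathbb R^m_+$, where $D=\{x\in\ell^2:0\le x_n\le n\ \forall n\}$. Here $K_\infty=\{0\}\times\mathbb R^m_+$. The set $D$ is unbounded and has no half-line, so it is not weakly locally compact. In particular $K$ is not well-positioned.
3. Only (b) holds for $K=\mathbb R\times\mathbb R_+$.
4. Neither holds for the cone $K=\ell^2_+$, which contains $D$.

**Example 3.11.** For quasimonotone bifunctions, neither implication between (i) and (iii) survives, so Corollary 3.8 cannot be stated with $S^P$ alone. Let $K=[0,\infty)$ and $f(x,y)=F(x)(y-x)$. This bifunction is admissible and quasimonotone whenever $F$ is continuous and does not change sign. For $F(x)=-(x-1)^2$ we have $S^P=\{1\}$ and $\mathcal F_K^+=\emptyset$. For $F(x)=\max\{1-x,0\}$ we have $0\in\mathcal F_K^+$ and $S^P=\{0\}\cup[1,\infty)$.

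**Remark 3.12.** Since $-K^*\subset\operatorname{barr}K$, Theorem 3.7(c) contains [20, Theorem 3.2]. It removes reflexivity, replaces stable pseudomonotonicity by pseudomonotonicity, and replaces convexity, lower semicontinuity and (1.3) by $(h_2)$–$(h_4)$. In reflexive spaces it shows that the full equivalence cannot be extended beyond well-positioned sets, even for the bifunctions of [20]. Parts (a) and (b) give the larger classes on which the separate implications hold. We do not know whether the compactness assumption on bounded subsets of $K$ can be dropped from the quasimonotone statement, Theorem 3.3(iii).
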